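# The regularized forward-backward method with a non-contractive selection mapping in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cholamjiak *et al.* (J. Inequal. Appl. 2015:220, 2015) proved that the inexact forward-backward method, regularized by a contraction $f$, converges strongly to a point of the solution set $Z$. We keep their iteration and their conditions on the parameters and errors, and we remove the contraction hypothesis. We assume that $f$ is continuous, bounded on bounded sets and one-sidedly Lipschitz on $Z$, and that $I-f$ satisfies a condition of type $(S_+)$. No monotonicity of $I-f$ and no error bound is required. We show that bounded sequences of iterates are relatively compact. Their possible cluster sets are exactly the internally chain transitive sets of a projected dynamical system on $Z$. Under an additional growth or boundedness condition, which all contractions satisfy, the method converges strongly to $\bar x$ for all starting points and all admissible errors if and only if $\bar x$ is globally asymptotically stable for this system. We apply the results to nonmonotone variational inequalities, hierarchical fixed point problems and nonconvex minimization over $Z$.

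**MSC:** 47H05; 47H09; 47J25; 37B35

**Keywords:** maximal monotone operator; inverse strongly monotone operator; regularization method; projected dynamical system; hierarchical problem

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $B$ be a maximal monotone operator on $H$ with $D(B)\subset C$. We consider the inclusion

$$0\in Ax+Bx,$$

whose solution set $Z=(A+B)^{-1}(0)$ is assumed to be nonempty. It covers composite convex minimization, variational inequalities governed by $A$, and fixed point problems for strict pseudocontractions.

Write $J_r=(I+rB)^{-1}$ and $T_r=J_r(I-rA)$. The forward-backward iteration $x_{n+1}=T_{r_n}x_n$ need not converge strongly, and it gives no control over which solution is found. Following the viscosity idea of Moudafi [1], one therefore chooses a mapping $f:C\to C$ and a point $z_0\in C$, and computes

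$$
\begin{aligned}
w_n&=\alpha_nf(z_n)+(1-\alpha_n)z_n,\\
z_{n+1}&=J_{r_n}(w_n-r_nAw_n+e_n),\quad n\ge0,
\end{aligned}
\tag{1.1}
$$

where $\alpha_n\in(0,1)$ and $e_n\in H$ is an error. Improving a result of Qin *et al.* [2], Cholamjiak *et al.* [3] obtained the following theorem.

**Theorem C** *Let $f$ be a $k$-contraction, and suppose that*

(a) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(b) $0<a\le r_n\le b<2\alpha$;

(c) $\sum_n\|e_n\|<\infty$ *or* $\|e_n\|/\alpha_n\to0$.

*Then the sequence* (1.1) *converges strongly to the point $\bar x$ with $\bar x=P_Zf(\bar x)$.*

The mapping $f$ expresses the criterion by which a solution is selected. The contraction hypothesis forces $I-f$ to be strongly monotone, so in the gradient case it admits only strongly convex criteria.

For related schemes, this hypothesis has been relaxed to Meir-Keeler contractions [4] and to Lipschitz strongly monotone $I-f$ [5]. Convex criteria that are not strongly convex were treated in finite dimension in [6–8]. In Hilbert spaces, nonexpansive $f$ and monotone criteria were treated under additional conditions linking the parameters to the geometry of the problem [9, 10]. In all of these results the criterion is monotone. Recent refinements of the viscosity method, concerning residual bounds [11] and vanishing resolvent parameters [12], retain a contraction.

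In this paper we study (1.1) under (a)–(c) without any monotonicity of $I-f$. Our hypotheses (F1) and (F2), stated in Section 2, hold for every Lipschitz $f$ if $\dim H<\infty$. In any Hilbert space they hold for the sum of a contraction and a compact Lipschitz mapping with an arbitrary Lipschitz constant. The behavior of (1.1) is then governed by the projected dynamical system [13]

$$y'(t)\in f(y(t))-y(t)-N_Z(y(t)),\qquad y(t)\in Z,\tag{1.2}$$

where $N_Z$ is the normal cone of $Z$.

Theorem 3.1 shows, under (F1) and (F2), that bounded sequences (1.1) are relatively compact, and it describes their possible cluster sets exactly. Theorem 3.2 adds a growth or boundedness condition (F3) and gives a necessary and sufficient condition for strong convergence to $\bar x$ from all starting points and under all errors allowed by (c). Theorem C is a special case. Section 4 contains applications, including strong convergence for a class of nonconvex criteria, and two counterexamples for nonexpansive $f$.

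Comparing a recursion with a differential equation is the ODE method of stochastic approximation [14], and we use its formulation by Benaïm and Hirsch [15, 16]. The closest results of this kind known to us are [17, 18], which combine a fast nonlinear iteration with a slow recursion in Euclidean space. There, bounded sequences are automatically relatively compact. The main new step here is Lemma 2.6, which yields compactness in infinite dimension without a monotone criterion or a known candidate for the limit. We also show that the errors allowed by (c) realize every bounded asymptotic pseudotrajectory of (1.2).

## 2 Preliminaries and lemmas

Throughout, $\{\alpha_n\}$ and $\{r_n\}$ are fixed sequences satisfying (a) and (b). Recall that the hypothesis on $A$ means

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$

An *orbit* is a sequence generated by (1.1) from some $z_0\in C$ with errors satisfying (c). Its *cluster set* is the set of strong limits of its subsequences. We put $t_n=\sum_{i<n}\alpha_i$, and we associate with a sequence $\{z_n\}$ the step function

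$$z(t)=z_n,\qquad t_n\le t<t_{n+1}.$$

We write $g=I-f$ and

$$S=\{x\in Z:x=P_Zf(x)\}=\{x\in Z:\langle g(x),p-x\rangle\ge0\text{ for all }p\in Z\}.$$

The following hypotheses on $f:C\to C$ will be used.

**(F1)** $f$ is continuous and bounded on bounded sets, and there is $L\ge0$ such that $\langle f(x)-f(y),x-y\rangle\le L\|x-y\|^2$ for all $x,y\in Z$.

**(F2)** If $x_i\in C$, $x_i\rightharpoonup x$, $\|x_i-T_ax_i\|\to0$ and $\limsup_i\langle g(x_i),x_i-x\rangle\le0$, then $x_i\to x$.

**(F3)** Either $D(B)$ is bounded, or $\|f(x)\|\le k\|x\|+c$ on $C$ for some $k\in[0,1)$ and $c\ge0$.

Condition (F2) is the classical condition $(S_+)$ for $g$ (see [19]), required only along approximate solutions. It holds for every $f$ if $J_a$ maps bounded sets to relatively compact sets, and in particular if $\dim H<\infty$. It also holds if $f=f_1+f_2$, where $f_1$ is a $k$-contraction and $f_2$ maps bounded sets to relatively compact sets. Indeed, in that case

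$$\langle g(x_i),x_i-x\rangle\ge(1-k)\|x_i-x\|^2+\langle x-f_1(x)-f_2(x_i),x_i-x\rangle,$$

and the last term tends to zero.

We begin with two facts about forward-backward steps. The second adapts an argument of Brézis and Lions [20] for the case $A=0$.

**Lemma 2.1** [21] *Let $0<r\le2\alpha$. Then $J_r$, $I-rA$ and $T_r$ are nonexpansive, and the fixed point set of $T_r$ is the closed convex set $Z$. If $x_i\in C$, $x_i\rightharpoonup x$ and $\|x_i-T_rx_i\|\to0$, then $x\in Z$.*

**Lemma 2.2** *Let $x_0\in C$ and $x_{i+1}=T_{\lambda_i}x_i$, where $\lambda_i\in[a,b]$. Then, for $p\in Z$ and $m\ge1$,*

$$\|x_m-T_ax_m\|^2\le\frac{2\alpha}{2\alpha-b}\cdot\frac{\|x_0-p\|^2}{m}.$$

*Proof* The monotonicity of $B$ and the hypothesis on $A$ give

$$\langle x_i-x_{i+1},x_{i+1}-p\rangle\ge\lambda_i\langle Ax_i-Ap,x_{i+1}-p\rangle\ge-\frac{\lambda_i}{4\alpha}\|x_i-x_{i+1}\|^2.$$

Hence

$$\Big(1-\frac b{2\alpha}\Big)\|x_i-x_{i+1}\|^2\le\|x_i-p\|^2-\|x_{i+1}-p\|^2.\tag{2.1}$$

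Put $\rho_i=\|x_i-x_{i+1}\|/\lambda_i$. The vector

$$v_i=\lambda_i^{-1}\big((I-\lambda_iA)x_i-(I-\lambda_iA)x_{i+1}\big)$$

belongs to $(A+B)x_{i+1}$, and $\|v_i\|\le\rho_i$. For every $r>0$ we have $x_{i+1}=J_r(x_{i+1}-rAx_{i+1}+rv_i)$, so $\|x_{i+1}-T_rx_{i+1}\|\le r\rho_i$. Consequently $\{\rho_i\}$ is nonincreasing, and

$$\|x_m-T_ax_m\|\le a\rho_{m-1}\le\|x_i-x_{i+1}\|\qquad(i<m).$$

Summing (2.1) over $i<m$ finishes the proof. □

From now on we assume (F1). Then $g+LI$ is continuous and monotone on $Z$, so $g+LI+N_Z$ is maximal monotone with domain $Z$ [22, Theorem 3]. By [23, Chapter III], for each $x\in Z$ the inclusion (1.2) has a unique locally Lipschitz solution $y(t)=\Phi_tx$ on $[0,\infty)$ with $y(0)=x$. Here (1.2) is understood for almost all $t$. The solutions form a continuous semiflow on $Z$ whose set of equilibria is $S$. The monotonicity of $N_Z$ gives

$$\|\Phi_tx-\Phi_tx'\|\le e^{(L-1)t}\|x-x'\|\tag{2.2}$$

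and, for $p\in Z$ and almost all $t$,

$$\frac d{dt}\|y(t)-p\|^2\le-2\langle g(y(t)),y(t)-p\rangle.\tag{2.3}$$

We recall three notions.

(i) A point $\bar x\in S$ is *globally asymptotically stable* if $\Phi_tx\to\bar x$ as $t\to\infty$ for all $x\in Z$, and $\sup_{t\ge0}\|\Phi_tx-\bar x\|\to0$ as $x\to\bar x$ in $Z$.

(ii) A function $Y:[0,\infty)\to Z$, not necessarily continuous, is an *asymptotic pseudotrajectory* if, for every $\theta>0$,

$$\lim_{s\to\infty}\sup_{0\le t\le\theta}\|Y(s+t)-\Phi_tY(s)\|=0.$$

(iii) A nonempty compact set $K\subset Z$ is *internally chain transitive* if $\Phi_tK=K$ for all $t\ge0$ and any $x,x'\in K$ are joined by a $(\delta,\theta)$-chain in $K$ for all $\delta,\theta>0$. Such a chain consists of points $x=x_0,\dots,x_m=x'$ of $K$, with $m\ge1$, and times $\tau_i\ge\theta$ satisfying $\|\Phi_{\tau_i}x_i-x_{i+1}\|<\delta$.

By a *broken trajectory* we mean a concatenation of pieces of solutions of (1.2), each of duration at least $1$, such that the jumps between consecutive pieces tend to zero. By (2.2), a broken trajectory is an asymptotic pseudotrajectory.

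**Lemma 2.3** ([15]; [16, Theorem 5.7]) *If $Y$ is a continuous asymptotic pseudotrajectory with relatively compact range, then the set of cluster points of $Y(t)$ as $t\to\infty$ is internally chain transitive.*

The next lemma is a variant of [16, Proposition 6.4]. We include its proof because solutions of (1.2) may reach $S$ in finite time.

**Lemma 2.4** *Let $V:Z\to\mathbb R$ be continuous and nonincreasing along solutions of* (1.2). *Suppose that $V(\Phi_1x)<V(x)$ for $x\in Z\setminus S$, and that $V(S)$ has empty interior. Then every internally chain transitive set $K$ lies in $S$, and $V$ is constant on $K$.*

*Proof* Suppose that $V$ is not constant on $K$, and choose $c\notin V(S)$ with $\min_KV<c<\max_KV$. On the compact set $K_c=\{x\in K:V(x)\le c\}$ we have $V\circ\Phi_1<c$. So there is $\varepsilon>0$ with $V(\Phi_tx)\le c-\varepsilon$ for all $x\in K_c$ and $t\ge1$. Since $V$ is uniformly continuous on $K$, a $(\delta,1)$-chain in $K$ with small $\delta$ cannot leave $K_c$. This is a contradiction. Thus $V$ is constant on the invariant set $K$, which forces $K\subset S$. □

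To treat orbits and broken trajectories together, we use an asymptotic version of the inequality that defines Bénilan's integral solutions. Let $X:[0,\infty)\to C$ and $u:[0,\infty)\to H$ be bounded and piecewise continuous. We say that $X$ is *driven by* $u$ if the following two conditions hold.

**(D1)** $\|X(t)-T_aX(t)\|\to0$ as $t\to\infty$.

**(D2)** There is a positive nonincreasing function $\eta$ with $\eta(s)\to0$ such that, for $p\in Z$ and $0\le s\le t\le s+1$,

$$\|X(t)-p\|^2\le\|X(s)-p\|^2+2\int_s^t\langle u(\tau),X(\tau)-p\rangle\,d\tau+(1+\|p\|)\eta(s).$$

By (D1) and Lemma 2.1, every weak limit of a sequence $X(s_i)$ with $s_i\to\infty$ belongs to $Z$.

**Lemma 2.5** *Let $\{q_n\}$ and $\{z_n\}$ be bounded sequences in $C$ such that*

$$w_n=\alpha_nq_n+(1-\alpha_n)z_n,\qquad z_{n+1}=J_{r_n}(w_n-r_nAw_n+e_n),$$

*where $\{e_n\}$ satisfies* (c). *Then $z(\cdot)$ is driven by $q(\cdot)-z(\cdot)$.*

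*Proof* We have $\|z_{n+1}-T_{r_n}z_n\|\le\|w_n-z_n\|+\|e_n\|\to0$. Hence, for fixed $m$,

$$\|z_{n+m}-T_{r_{n+m-1}}\cdots T_{r_n}z_n\|\to0\qquad(n\to\infty).$$

Since $I-T_a$ is Lipschitz, Lemma 2.2 gives $\limsup_n\|z_n-T_az_n\|^2\le M/m$, with $M$ independent of $m$. This proves (D1).

For $p\in Z$ we have $\|z_{n+1}-p\|\le\|w_n-p\|+\|e_n\|$. Squaring gives

$$\|z_{n+1}-p\|^2\le\|z_n-p\|^2+2\alpha_n\langle q_n-z_n,z_n-p\rangle+M'(1+\|p\|)(\alpha_n^2+\|e_n\|),$$

where $M'$ is independent of $n$ and $p$.

Let $s\le t\le s+1$, with $s\in[t_m,t_{m+1})$ and $t\in[t_l,t_{l+1})$, and sum over $m\le n<l$. The sum of these $\alpha_n$ is at most $2$. So (a) and (c) imply that $\sum_{n=m}^{l-1}(\alpha_n^2+\|e_n\|)\to0$ as $s\to\infty$, uniformly in $t$. The sum of the inner product terms is the integral term of (D2) taken over $[t_m,t_l]$. Replacing this interval by $[s,t]$ costs $O((1+\|p\|)\sup_{n\ge m}\alpha_n)$. This proves (D2). □

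The following compactness lemma is the key step.

**Lemma 2.6** *Assume* (F2), *and let $X$ be driven by $-g(X)$. Then every sequence $X(s_i)$ with $s_i\to\infty$ has a subsequence converging strongly to a point of $Z$.*

*Proof* Let $R$ bound $\|X\|$ and $\|g(X)\|$. The range of $X$ lies in the closed ball of radius $R$ of a separable closed subspace. Let $d_w$ metrize the weak topology of this ball.

Say that times $s_j\to\infty$ define the *limit pair* $(x,\mu)$ if $X(s_j)\rightharpoonup x$ and $\|X(s_j)-x\|^2\to\mu$. In that case $x\in Z$, and

$$\|X(s_j)-p\|^2\to\mu+\|x-p\|^2\qquad\text{for every }p\in H.\tag{2.4}$$

Every sequence of times tending to infinity has a subsequence that defines a limit pair. Let $\mu^*$ be the supremum of $\mu$ over all limit pairs. It suffices to prove that $\mu^*=0$.

We first show that the supremum is attained. Take limit pairs $(p_j,\mu_j)$ with $\mu_j\to\mu^*$ and $p_j\rightharpoonup x$. By (2.4), we can choose $s_j\ge j$ with

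$$d_w(X(s_j),p_j)<1/j,\qquad\|X(s_j)-x\|^2>\mu_j-1/j.$$

Then $X(s_j)\rightharpoonup x$, and by the definition of $\mu^*$ these times define the pair $(x,\mu^*)$.

Fix $h\in(0,1)$. Along a subsequence, the times $s_j-h$ define a limit pair $(p,\mu)$. Applying (D2) with this $p$, and using (2.4), we obtain

$$2\limsup_j\int_{s_j-h}^{s_j}\langle g(X),X-p\rangle\,d\tau\le\mu-\mu^*-\|x-p\|^2\le-\|x-p\|^2.$$

The integrand is at most $2R^2$ in absolute value, so $\|x-p\|\le2R\sqrt h$. The same inequality provides times $\tau_j\in[s_j-h,s_j]$ with $\limsup_j\langle g(X(\tau_j)),X(\tau_j)-p\rangle\le0$. Therefore

$$\limsup_j\langle g(X(\tau_j)),X(\tau_j)-x\rangle\le2R^2\sqrt h.\tag{2.5}$$

Along a further subsequence, the times $\tau_j$ define a limit pair $(p',\mu')$. Condition (D2) on $[\tau_j,s_j]$, with the point $p'$, gives $\mu^*+\|x-p'\|^2\le\mu'+4R^2h$. Since $\mu'\le\mu^*$, it follows that

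$$\|x-p'\|\le2R\sqrt h,\qquad\lim_j\|X(\tau_j)-x\|^2\ge\mu'\ge\mu^*-4R^2h.\tag{2.6}$$

Now carry out this construction for $h=1/i$, $i\ge2$. By (2.5) and (2.6), we can choose $x_i=X(\tau_j)$, with $\tau_j\ge i$, such that $d_w(x_i,p')<1/i$ and

$$\langle g(x_i),x_i-x\rangle\le\frac{2R^2}{\sqrt i}+\frac1i,\qquad\|x_i-x\|^2\ge\mu^*-\frac{4R^2+1}{i}.$$

Then $x_i\rightharpoonup x$ by (2.6), and $\|x_i-T_ax_i\|\to0$ by (D1). Condition (F2) yields $x_i\to x$. Hence $\mu^*=0$. □

**Lemma 2.7** *Let $X$ be driven by $u$, let $y$ be a solution of* (1.2), *and let $s_i\to\infty$. Put $\Delta_i(t)=X(s_i+t)-y(t)$. For each $\theta>0$ there are numbers $\varepsilon_i\to0$ such that, for $0\le s\le t\le\theta$,*

$$\|\Delta_i(t)\|^2\le\|\Delta_i(s)\|^2+2\int_s^t\langle u(s_i+\tau)+g(y(\tau)),\Delta_i(\tau)\rangle\,d\tau+\varepsilon_i.$$

*Proof* Write $d_i=\|\Delta_i\|^2$, $u_i=u(s_i+\cdot)$ and $h=h_i=\sqrt{\eta(s_i)}$. We may assume that $h<1$. All implied constants below are independent of $i$, $s$ and $t$.

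Let $0\le\sigma\le\sigma'\le\theta$ with $\sigma'-\sigma\le h$. Apply (D2) on $[s_i+\sigma,s_i+\sigma']$ with $p=y(\sigma')$. Since $y$ is Lipschitz on $[0,\theta+1]$, we obtain

$$d_i(\sigma')\le d_i(\sigma)-2\langle y(\sigma')-y(\sigma),\Delta_i(\sigma)\rangle+2\int_\sigma^{\sigma'}\langle u_i,\Delta_i\rangle\,d\tau+O(h^2).\tag{2.7}$$

In particular,

$$d_i(\sigma')\le d_i(\sigma)+O(h),\tag{2.8}$$

which proves the assertion when $t-s\le h$.

If $t-s>h$, take $\sigma'=\sigma+h$ in (2.7), divide by $h$, and integrate over $\sigma\in[s,t-h]$. This gives

$$\frac1h\int_{t-h}^td_i\le\frac1h\int_s^{s+h}d_i+2\int_s^t\Big\langle u_i(\tau)-\frac{y(\tau+h)-y(\tau)}h,\Delta_i(\tau)\Big\rangle d\tau+O(h).$$

By (2.8), the left side is at least $d_i(t)-O(h)$, and the first term on the right is at most $d_i(s)+O(h)$. The difference quotients converge to $y'$ in $L^1(0,\theta;H)$. Thus, uniformly in $s$ and $t$,

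$$d_i(t)\le d_i(s)+2\int_s^t\langle u_i-y',\Delta_i\rangle\,d\tau+o(1).$$

Finally, $-y'=g(y)+\nu$, where $\nu$ is essentially bounded on $[0,\theta]$ and $\nu(\tau)\in N_Z(y(\tau))$ almost everywhere. The weak cluster points of $X(s_i+\tau)$ lie in $Z$. Hence $\limsup_i\langle\nu(\tau),\Delta_i(\tau)\rangle\le0$ for almost all $\tau$. By dominated convergence, $\int_0^\theta\max\{\langle\nu,\Delta_i\rangle,0\}\,d\tau\to0$, and the assertion follows. □

## 3 Main results

We first describe the asymptotic behavior of all bounded orbits.

**Theorem 3.1** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone with $D(B)\subset C$ and $Z=(A+B)^{-1}(0)\ne\emptyset$. Let $\{\alpha_n\}$ and $\{r_n\}$ satisfy* (a) *and* (b), *and let $f:C\to C$ satisfy* (F1) *and* (F2).

(i) *Every bounded orbit $\{z_n\}$ is relatively compact and satisfies $\|z_{n+1}-z_n\|\to0$. Moreover, $\|z(t)-Y(t)\|\to0$ for some continuous asymptotic pseudotrajectory $Y$ of* (1.2) *with relatively compact range.*

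(ii) *Conversely, let $Y$ be a bounded asymptotic pseudotrajectory of* (1.2), *and let $z_0\in C$. Then there are errors with $\|e_n\|/\alpha_n\to0$ for which the sequence* (1.1) *satisfies $\|z(t)-Y(t)\|\to0$.*

(iii) *A set is the cluster set of some bounded orbit if and only if it is internally chain transitive for* (1.2).

*In particular, all bounded orbits converge strongly if and only if every internally chain transitive set is a single point. In that case each limit satisfies $\bar x=P_Zf(\bar x)$.*

*Proof* (i) By Lemma 2.5 with $q_n=f(z_n)$, the function $z(\cdot)$ is driven by $-g(z(\cdot))$. Lemma 2.6 shows that $\{z_n\}$ is relatively compact and that its cluster set lies in $Z$. As $f$ is continuous,

$$\|z_n-P_Zz_n\|\to0,\qquad\|f(z_n)-f(P_Zz_n)\|\to0.\tag{3.1}$$

Also $\|z_{n+1}-P_Zz_n\|\le\|w_n-P_Zz_n\|+\|e_n\|\to0$, so $\|z_{n+1}-z_n\|\to0$.

Let $Y$ be the piecewise affine function with $Y(t_n)=P_Zz_n$. It takes values in the convex set $Z$ and satisfies $\|z(t)-Y(t)\|\to0$. Its range lies in the convex hull of a compact set, and is therefore relatively compact.

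Fix $\theta>0$ and times $s_i\to\infty$. Passing to a subsequence, we may assume that $z(s_i)\to x\in Z$. Put $y(t)=\Phi_tx$ and $\Delta_i(t)=z(s_i+t)-y(t)$. By (3.1) and (F1),

$$\langle g(y(\tau))-g(z(s_i+\tau)),\Delta_i(\tau)\rangle\le L\|\Delta_i(\tau)\|^2+o(1)$$

uniformly on $[0,\theta]$. Lemma 2.7 now gives

$$\|\Delta_i(t)\|^2\le2L\int_0^t\|\Delta_i(\tau)\|^2\,d\tau+o(1)$$

uniformly on $[0,\theta]$. By Gronwall's inequality, $\Delta_i\to0$ uniformly on $[0,\theta]$. Together with (2.2), this yields

$$\sup_{0\le t\le\theta}\|Y(s_i+t)-\Phi_tY(s_i)\|\to0.$$

Every sequence of times tending to infinity has a subsequence with this property. Hence $Y$ is an asymptotic pseudotrajectory.

(ii) Put $Y^*(t)=\Phi_{t-j}Y(j)$ for $j\le t<j+1$, $j=0,1,\dots$. This is a bounded broken trajectory, and $\|Y^*(t)-Y(t)\|\to0$. It satisfies (D1) because it lies in $Z$. It satisfies (D2) with $u=-g(Y^*)$ because of (2.3) and because its jumps tend to zero. By Lemma 2.6,

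$$\text{every sequence }Y(s_i)\text{ with }s_i\to\infty\text{ has a strongly convergent subsequence.}\tag{3.2}$$

Define

$$q_n=f(Y(t_n)),\qquad\widetilde w_n=\alpha_nq_n+(1-\alpha_n)z_n,\qquad z_{n+1}=T_{r_n}\widetilde w_n.$$

The sequence $\{q_n\}$ is bounded. So is $\{z_n\}$, since $\|z_{n+1}-p\|\le\max\{\|z_n-p\|,\|q_n-p\|\}$ for $p\in Z$. By Lemma 2.5, $z(\cdot)$ is driven by $u=q(\cdot)-z(\cdot)$.

We claim that $\ell=\limsup_{t\to\infty}\|z(t)-Y(t)\|^2$ is zero. By (3.2), there are times $s_i\to\infty$ such that

$$\|z(s_i+1)-Y(s_i+1)\|^2\to\ell,\qquad Y(s_i)\to x\in Z.$$

Put $y(t)=\Phi_tx$. Then $Y(s_i+\cdot)\to y$ uniformly on $[0,1]$. Since $\alpha_n\to0$ and $f$ is continuous, $q(s_i+\tau)\to f(y(\tau))$ for each $\tau\in(0,1]$. With $\Delta_i=z(s_i+\cdot)-y$, we have

$$u(s_i+\tau)+g(y(\tau))=q(s_i+\tau)-f(y(\tau))-\Delta_i(\tau).$$

Lemma 2.7 and dominated convergence give, uniformly in $s\in[0,1]$,

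$$\|\Delta_i(1)\|^2+2\int_s^1\|\Delta_i(\tau)\|^2\,d\tau\le\|\Delta_i(s)\|^2+o(1).\tag{3.3}$$

In particular, $\|\Delta_i(s)\|^2\ge\|\Delta_i(1)\|^2-o(1)$ uniformly in $s$. Inserting this bound in the integral in (3.3) with $s=0$, we obtain

$$3\|\Delta_i(1)\|^2\le\|\Delta_i(0)\|^2+o(1).$$

Thus $3\ell\le\ell$, which proves the claim.

Now set $w_n=\alpha_nf(z_n)+(1-\alpha_n)z_n$ and

$$e_n=(I-r_nA)\widetilde w_n-(I-r_nA)w_n.$$

Then $\{z_n\}$ satisfies (1.1), and $\|e_n\|\le\alpha_n\|f(Y(t_n))-f(z_n)\|$. The last norm tends to zero by the claim, (3.2) and the continuity of $f$.

(iii) The cluster set of a bounded orbit is internally chain transitive by (i) and Lemma 2.3.

Conversely, let $K$ be internally chain transitive. Choose a sequence $\{x_i\}\subset K$ whose cluster set is $K$, and join $x_i$ to $x_{i+1}$ by a $(1/i,1)$-chain in $K$. Concatenating these chains gives a broken trajectory $Y$ in $K$ that passes through all the points $x_i$. Its cluster set at infinity is $K$. The orbit provided by (ii) is bounded and has the same cluster set.

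The last assertion follows from (i) and (iii), since an invariant singleton is an equilibrium. □

We can now replace the contraction hypothesis of Theorem C by a necessary and sufficient condition within the class (F1)–(F3).

**Theorem 3.2** *Let $A$, $B$, $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem* 3.1, *and let $f:C\to C$ satisfy* (F1)–(F3). *Then every orbit is bounded. For $\bar x\in Z$, the following statements are equivalent.*

(i) *For every $z_0\in C$ and all errors satisfying* (c), *the sequence* (1.1) *converges strongly to $\bar x$.*

(ii) *$\bar x=P_Zf(\bar x)$, and $\bar x$ is globally asymptotically stable for* (1.2).

*Proof* We first check that orbits are bounded, and that solutions of (1.2) starting in a bounded set are uniformly bounded. Both facts are clear if $D(B)$ is bounded. Otherwise, fix $p\in Z$ and $c'$ with $\|f(x)-p\|\le k\|x-p\|+c'$ on $C$. By (c), $\|e_n\|\le\alpha_n+\beta_n$ for some summable sequence $\beta_n\ge0$. Hence

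$$\|z_{n+1}-p\|\le\big(1-(1-k)\alpha_n\big)\|z_n-p\|+(c'+1)\alpha_n+\beta_n,$$

and induction gives

$$\|z_n-p\|\le\max\Big\{\|z_0-p\|,\frac{c'+1}{1-k}\Big\}+\sum_{i<n}\beta_i.$$

Similarly, (2.3) gives $\|\Phi_tx-p\|\le\max\{\|x-p\|,c'/(1-k)\}$.

Assume (ii), and let $K$ be the cluster set of an orbit. By Theorem 3.1, $K$ is nonempty and compact, and $\Phi_tK=K$. Given $\varepsilon>0$, choose $\delta>0$ such that solutions starting within $\delta$ of $\bar x$ stay within $\varepsilon$ of it. The relatively open sets $\{x\in Z:\|\Phi_mx-\bar x\|<\delta\}$, $m\ge1$, cover $K$, so finitely many of them do. For large $t$, the set $K=\Phi_tK$ therefore lies within $\varepsilon$ of $\bar x$. Hence $K=\{\bar x\}$. Since the orbit is relatively compact, it converges to $\bar x$.

Assume (i). By Theorem 3.1(ii), every bounded asymptotic pseudotrajectory converges to $\bar x$. In particular, every solution of (1.2) converges to $\bar x$, so $\bar x$ is an equilibrium.

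If $\bar x$ were not stable, there would be $\varepsilon>0$ and points $x_i\to\bar x$ in $Z$ whose trajectories leave the $\varepsilon$-ball about $\bar x$. Follow the trajectory of $x_i$, for time at least $1$, until it has left this ball and has returned to within $1/i$ of $\bar x$. Then switch to $x_{i+1}$. This produces a bounded broken trajectory that does not converge to $\bar x$, a contradiction. □

**Remark 3.3** If (F1) holds with $L<1$, then by (2.2) the commuting mappings $\Phi_t$, $t>0$, are contractions. Their common fixed point is globally asymptotically stable. A $k$-contraction satisfies (F1) with $L=k$, as well as (F2) and (F3). Thus Theorem 3.2 contains Theorem C.

**Remark 3.4** Condition (ii) of Theorem 3.2 involves only $Z$ and the restriction of $f$ to $Z$. It does not depend on the parameters or on the operators representing $Z$. Its necessity uses the errors permitted by (c). For the error-free iteration alone, we claim only its sufficiency.

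## 4 Applications and examples

In this section we apply Theorems 3.1 and 3.2 to three selection problems over $Z$. Conditions (a)–(c) remain in force.

### 4.1 Variational inequality problem

The set $S$ is the solution set of the variational inequality

$$x\in Z,\qquad\langle g(x),p-x\rangle\ge0\quad\text{for all }p\in Z.$$

The following example shows that monotonicity of $g$ is neither necessary nor sufficient for convergence, even when the solution is unique.

**Example 4.1** Let $C=H=\mathbb R^2\times H_0$, where $H_0$ is a Hilbert space. Let $A$ and $B$ be any operators as in Theorem 3.1 with $D(B)$ bounded and $Z=[-1,1]^2\times\{0\}$. Both mappings below are bounded linear of finite rank, so (F1)–(F3) hold.

First, let $f(\xi_1,\xi_2,\zeta)=(\lambda\xi_2,0,0)$ with $\lambda>2$. At $x=(1,1,0)$ we have $\langle g(x)-g(0),x\rangle=2-\lambda<0$, so $g$ is not monotone on $Z$. Nevertheless, the solutions of (1.2) satisfy

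$$\xi_2(t)=e^{-t}\xi_2(0),\qquad|\xi_1(t)|\le e^{-t}\big(|\xi_1(0)|+\lambda t|\xi_2(0)|\big).$$

By Theorem 3.2, every orbit converges strongly to $0$, however large $\lambda$ is.

Next, let $f(\xi_1,\xi_2,\zeta)=(\xi_1+\xi_2,\xi_2-\xi_1,0)$. Now $g$ is monotone and $S=\{0\}$. Every circle in $Z$ centered at $0$ is a periodic trajectory of (1.2). By Theorem 3.1(ii), each such circle is the cluster set of an orbit.

### 4.2 Hierarchical fixed point problem

We now turn to the limiting case $k=1$ of Theorem C, in which $f$ is merely nonexpansive.

**Theorem 4.2** *Let $f$ satisfy* (F1) *and* (F2). *Suppose that $f$ is nonexpansive on $Z$ and that $S\ne\emptyset$. Then every bounded orbit is relatively compact, and its cluster set lies in $S$. If $S=\{\bar x\}$, every bounded orbit converges strongly to $\bar x$.*

*Proof* The set $S$ is closed and convex, being the fixed point set of the nonexpansive mapping $P_Zf$ on $Z$. By (2.2) with $L=1$, the function $V=\operatorname{dist}(\cdot,S)$ is nonincreasing along solutions.

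Let $x\in Z$ and $p=P_Sx$. Then

$$\langle g(x),x-p\rangle\ge\tfrac12\|g(x)-g(p)\|^2+\langle g(p),x-p\rangle,$$

and both terms on the right are nonnegative. If both vanish, then $\langle g(x),x'-x\rangle=\langle g(p),x'-p\rangle\ge0$ for all $x'\in Z$, so $x\in S$.

For $x\notin S$ we therefore have $\langle g(x),x-p\rangle>0$. By (2.3) and continuity, $V(\Phi_1x)<V(x)$. Since $V(S)=\{0\}$, Lemma 2.4 and Theorem 3.1 give the result. □

The next two examples have no errors. The first shows that, for every choice of parameters, the whole sequence may fail to converge when the solution is not unique.

**Example 4.3** Fix $\alpha$, sequences satisfying (a) and (b), and $z_0\in C=H=\mathbb R^2$. Let $Q=[-1,1]\times[0,1]$, $B=N_Q$, $f(x)=x+(0,1)$ and $e_n=0$. The convex sets

$$Q_i=\{(\xi,\zeta)\in Q:\zeta\le4^{-i}(2+(-1)^i\xi)\},\qquad i\ge1,$$

decrease to $Q_\infty=[-1,1]\times\{0\}$. The unique highest point of $Q_i$ is $p_i=((-1)^i,3\cdot4^{-i})$.

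For numbers $0<c_i\le2^{-i}/\alpha$ and $1\le m\le\infty$, put

$$A_m=\sum_{i=1}^mc_i(I-P_{Q_i}).$$

The mapping $\alpha A_m$ is a convex combination of firmly nonexpansive mappings, one of which is $0$. So $A_m$ is $\alpha$-inverse strongly monotone. The zeros of $A_m+B$ are the minimizers of $\sum_{i=1}^mc_i\operatorname{dist}(\cdot,Q_i)^2$ on $Q$, and hence form the set $Q_m$.

Let $\{z_n^m\}$ be the orbit for $A=A_m$. For finite $m$, Theorem 4.2 gives $z_n^m\to p_m$. All points $w_n$ lie in a fixed bounded set, and each step is nonexpansive. Hence

$$\|z_n^\infty-z_n^m\|\le Mn\sum_{i>m}c_i,$$

where $M$ does not depend on $m$, $n$ or the $c_i$.

Having chosen $c_1,\dots,c_m$, choose $n_m>n_{m-1}$ (with $n_0=0$) such that $\|z_{n_m}^m-p_m\|<1/4$. Then require $c_i\le2^{-i}/(4Mn_m)$ for all $i>m$. We obtain $\|z^\infty_{n_m}-p_m\|<1/2$ for every $m$. Thus the bounded orbit $\{z_n^\infty\}$ does not converge.

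The second example shows that (F2) cannot be omitted from Theorems 3.1 and 4.2. Without it, a bounded orbit may have a strong cluster point outside $S$, even if $f$ is nonexpansive and (1.2) is exponentially stable.

**Example 4.4** Let $C=H=\mathbb R\times\ell^2$, $A=0$, $\alpha=1$, $r_n=1$ and $e_n=0$. Put $\Lambda=\operatorname{diag}(2^{-i})_{i\ge1}$ and $v=(2^{-i})_{i\ge1}$. Then $\|v\|<1$, and $v$ is not in the range of $\Lambda$. Let $B=\partial G$, where $G$ is the lower semicontinuous convex function

$$G(s,y)=\frac{\langle\Lambda y,y\rangle}{2s}\quad(s\ge\tfrac12),\qquad G(s,y)=\infty\quad(s<\tfrac12).$$

Let $f(s,y)=(1,y+v)$, which is nonexpansive. Here $Z=[\frac12,\infty)\times\{0\}$, and (1.2) reads $s'=1-s$. So $S=\{\bar x\}$ with $\bar x=(1,0)$.

Start from $z_0=\bar x$ and write $z_n=(s_n,y_n)$. Since $G$ is nonincreasing in $s$ on its domain, $J_1$ does not decrease the first coordinate. Thus $s_n\ge1$, and

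$$(I+\Lambda/s_{n+1})y_{n+1}=y_n+\alpha_nv,\qquad s_{n+1}=\alpha_n+(1-\alpha_n)s_n+\frac{\langle\Lambda y_{n+1},y_{n+1}\rangle}{2s_{n+1}^2}.\tag{4.1}$$

In particular, $\|y_{n+1}\|\le\|y_n\|+\alpha_n$. If $\|y_n\|\le2$, then

$$\|z_{n+1}-\bar x\|^2\le(1-\alpha_n)^2(s_n-1)^2+\|y_n+\alpha_nv\|^2\le(1-\alpha_n)\|z_n-\bar x\|^2+9\alpha_n.$$

So $\|z_n-\bar x\|\le3$ for as long as the norms $\|y_n\|$ do not exceed $2$. We choose $\{\alpha_n\}$ in rounds $j=1,2,\dots$. Each round begins with $\|y_n\|<1/2$ and has two phases.

In the first phase, use $\alpha_n=\beta=1/(j+1)$ until $\|y_n\|\ge1$. This happens after finitely many steps. Otherwise the nonexpansive mapping $J_1(\beta f+(1-\beta)I)$ would have a bounded sequence of iterates, and hence a fixed point $(s,y)$ [24]. This point would satisfy $\Lambda y=s\beta v$, which is impossible. At the end of the phase $1\le\|y_n\|<2$, and the values $\alpha_n$ used in it have sum at least $1/2$.

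For the second phase, consider first what would happen with $\alpha_n=0$. By (4.1), $\|y_n\|$ would be nonincreasing, and $s_n$ would be nondecreasing and at most $4$. The $i$th coordinate of $y_n$ would be multiplied at each step by a positive factor at most $(1+2^{-i}/4)^{-1}$, so $y_n\to0$ strongly. Moreover,

$$\|y_n\|^2-\|y_{n+1}\|^2\le\frac{3\langle\Lambda y_{n+1},y_{n+1}\rangle}{s_{n+1}}=6s_{n+1}(s_{n+1}-s_n)\le24(s_{n+1}-s_n).$$

After finitely many steps we would therefore have $\|y_n\|<1/(j+1)$ and $s_n>1+1/25$. By continuity, the same holds if these steps use a sufficiently small constant value $\alpha_n\in(0,1/(j+1))$, with $\|y_n\|<2$ throughout. We take such steps as the second phase.

The resulting parameters satisfy (a) and (b), and the orbit is bounded. It has a strong cluster point $(s,0)$ with $s\ge26/25$, which is not in $S$.

### 4.3 Nonconvex minimization problem

Let $C=H$, and consider

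$$\min_{x\in Z}\varphi(x),$$

where $\varphi:H\to\mathbb R$ is continuously differentiable but not necessarily convex. With $f=I-\nabla\varphi$, the set $S$ consists of the stationary points of $\varphi$ on $Z$. If $A=\nabla F$ and $B=\partial G$ for convex $F$ and $G$, this is a bilevel problem whose lower level is the minimization of $F+G$.

**Theorem 4.5** *Let $f=I-\nabla\varphi$ satisfy* (F1) *and* (F2), *and let $\{z_n\}$ be a bounded orbit.*

(i) *If $\varphi(S)$ has empty interior, then $\operatorname{dist}(z_n,S)\to0$ and $\varphi(z_n)$ converges.*

(ii) *If $S$ is at most countable, then $\{z_n\}$ converges strongly to a point of $S$.*

*Proof* Let $y$ solve (1.2), and write $y'=-\nabla\varphi(y)-\nu$ with $\nu(t)\in N_Z(y(t))$. For almost every $t>0$, the function $\sigma\mapsto\langle\nu(t),y(\sigma)\rangle$ is differentiable at $t$ and has a maximum there. Hence $\langle\nu(t),y'(t)\rangle=0$, and

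$$\frac d{dt}\varphi(y(t))=-\|y'(t)\|^2.$$

Thus $\varphi$ is nonincreasing along solutions, and $\varphi(\Phi_1x)<\varphi(x)$ unless $x\in S$. Assertion (i) follows from Theorem 3.1 and Lemma 2.4.

The cluster set of a relatively compact sequence with $\|z_{n+1}-z_n\|\to0$ is connected. In case (ii) it lies in the countable set $S$ by (i), so it is a single point. □

For the following class of criteria, the countability assumption holds for almost every linear perturbation, whatever the set $Z$ is. If $H=\mathbb R^d$, the class contains every function with Lipschitz gradient.

**Corollary 4.6** *Let $x^\circ\in H$, let $W:H\to\mathbb R^d$ be bounded and linear, and let $\psi:\mathbb R^d\to\mathbb R$ have a Lipschitz gradient. For $v\in\mathbb R^d$, put*

$$\varphi_v(x)=\tfrac12\|x-x^\circ\|^2+\psi(Wx)-\langle v,Wx\rangle,\qquad f=I-\nabla\varphi_v.$$

*For Lebesgue almost every $v$, every bounded orbit converges strongly to a stationary point of $\varphi_v$ on $Z$. If $\nabla\psi$ or $D(B)$ is bounded, then all orbits are bounded.*

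*Proof* The mapping $f(x)=x^\circ+W^*(v-\nabla\psi(Wx))$ is Lipschitz and takes values in a finite-dimensional affine subspace. So (F1) and (F2) hold. Under either additional assumption (F3) holds as well, and Theorem 3.2 gives boundedness.

Define a Lipschitz mapping $\Theta:\mathbb R^d\to\mathbb R^d$ by

$$\Theta(\xi)=\xi+\nabla\psi\big(WP_Z(x^\circ+W^*\xi)\big).$$

If $x\in S$ and $\xi=v-\nabla\psi(Wx)$, then $x=P_Z(x^\circ+W^*\xi)$ and $\Theta(\xi)=v$. Hence $S$ is at most countable whenever $\Theta^{-1}(v)$ is. By the area formula [25], for every positive integer $m$,

$$\int_{\mathbb R^d}\#\{\xi:\|\xi\|\le m,\ \Theta(\xi)=v\}\,dv=\int_{\|\xi\|\le m}|\det\Theta'(\xi)|\,d\xi<\infty.$$

So $\Theta^{-1}(v)$ is at most countable for almost every $v$, and Theorem 4.5(ii) applies. □
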